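# How Many Projections? The Exact Efficiency of $m$ Rounds of Regression in Semi-Supervised Data-Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Labeled incomplete and unlabeled records can be fused with a complete sample by projecting the score once, or twice. We ask how much efficiency can still be missing after $m$ projections. The worst-case ratio of the variance to the semiparametric bound is exactly $\coth^2(\tau+mt)$, where $\tau$ and $t$ are explicit functions of the sample-size ratios. A three-term recursion attains this ratio and is asymptotically never worse than complete-case analysis. For a general bounded response, no estimator does better with $m$ rounds of black-box regression, however many regressions it runs per round and however it combines them with the data. For linear combinations of the iterated projections, the worst case already occurs in a binary logistic regression with two covariates.

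## 1 Introduction

Studies based on health records often have a small complete sample, a labeled sample that lacks some covariates, and a large unlabeled sample. Li, Yang, Wei and Liu [1] project the complete-case score onto the variables of the second sample, which gives their single projection (SiP) estimator. They then project the result onto the covariates, which gives their double projection (DoP) estimator. Under a correct model the score is orthogonal to the covariates, so the unlabeled records become useful only after the first projection.

The second projection in turn gives the labeled incomplete records something new to correct, and the process does not stop. It is natural to ask what a third projection can be worth, how many are needed, and whether a cleverer use of regression could avoid them.

### 1.1 Literature Review

The efficient influence function under non-monotone missingness solves an operator equation, classically by successive approximation [2, 3]. Berrett [4] attains the bound under smoothness assumptions, using gradient descent and a growing number of nested regressions. DEFUSE [5] attains it by minimizing an estimated variance over a sufficiently rich function class. Xu et al. [6] avoid nested regressions and bound the resulting gap by distribution-dependent quantities. Risebrow and Berrett [7] give minimax rates for linear regression with this data structure. To our knowledge, none of this work identifies the best guarantee at a given depth of nesting, or shows that depth is necessary.

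Our tools have several sources. The recursion is Chebyshev semi-iteration [8] with a particular start. Acceleration of alternating projections is well studied [9, 10, 11], and the geometric rate below is the one that theory predicts. Hard instances that reveal one coordinate per round come from optimization [12, 13]. Our black-box model is a multi-round version of the structure-agnostic model of [14]. Lemma 2 is an image-impedance calculation from the theory of ladder networks [15].

### 1.2 Main Contribution

Usual convergence bounds compare the excess variance with the initial error. We compare it with the efficiency bound itself and find the exact constant at every depth. The upper bound covers any number of missingness patterns and misspecified models (Theorem 1). It is sharp for iterated projections in the logistic setting of [1] (Theorem 2). Our main result is a matching lower bound over all estimators (Theorem 3).

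## 2 Preliminaries

### 2.1 Data Structure

All records are drawn independently from one law $P$ of $(\boldsymbol X,Y)$, with $Y$ real.

- The labeled complete sample $\mathcal{LC}$ has $n$ records.
- For $k=1,\dots,r$, the labeled incomplete sample $\mathcal{LM}_k$ has $n_k$ records of $Y$ and a fixed subset of the covariates.
- The unlabeled sample $\mathcal{UC}$, indexed by $k=U$, has $n_U$ records of $\boldsymbol X$.

We assume $n_k/n\to\rho_k\in(0,\infty)$ and write
$$\rho_L=\sum_{k\le r}\rho_k,\qquad \rho=\rho_L+\rho_U,\qquad \lambda_L=\frac{\rho_L}{1+\rho_L},\qquad \lambda_U=\frac{\rho_U}{1+\rho_U}.$$
The design of [1] has $r=1$. In that case we use the index $L$ for the labeled incomplete sample.

### 2.2 Problem Setup

Let $g$ be twice continuously differentiable with $\dot g>0$, and let $\bar{\boldsymbol\gamma}$ solve $\mathbb E[\boldsymbol X\{Y-g(\boldsymbol\gamma^\top\boldsymbol X)\}]=\mathbf 0$. The target is $\theta=\boldsymbol h^\top\bar{\boldsymbol\gamma}$. The LC-only estimator $\boldsymbol h^\top\widetilde{\boldsymbol\gamma}$ has influence function
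$$S=\boldsymbol h^\top\boldsymbol H^{-1}\boldsymbol X\{Y-g(\bar{\boldsymbol\gamma}^\top\boldsymbol X)\},\qquad \boldsymbol H=\mathbb E[\dot g(\bar{\boldsymbol\gamma}^\top\boldsymbol X)\boldsymbol X\boldsymbol X^\top].$$

Let $\Pi_k$ be conditional expectation given the variables of sample $k$, and let $\|\cdot\|$ be the $L^2(P)$ norm. A correct model has $\Pi_US=0$.

A *correction* is a tuple $f=(f_k)$, where $f_k$ is a function of the variables of sample $k$. Adding $\sum_k(\text{mean}_k f_k-\text{mean}_{\mathcal{LC}}f_k)$ to the LC-only estimator gives asymptotic variance
$$V(f)=\mathrm{Var}\Big(S-\sum_kf_k\Big)+\sum_k\frac{\mathrm{Var}(f_k)}{\rho_k}.$$
The minimum $V^*$ is the efficiency bound when $P$ is unrestricted [2, 4]. It is our benchmark throughout.

## 3 Estimation Procedure

Put $a=\max(\rho/2,\max_k\rho_k)$ and $b=\rho-a$. Let $w_k=1+a$ if $\rho_k>\rho/2$, and $w_k=1+b$ otherwise. Define $t>0$ by
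$$\cosh t=\frac{\sigma}{\sqrt{ab}},\qquad \sigma=\sqrt{(1+a)(1+b)}.$$
The procedure has two versions:
$$\sinh\tau=\rho^{-1/2}\ \ \text{(general)},\qquad \sinh\tau=\rho_L^{-1/2}\ \ \text{(well-specified)}.$$
In both, $s_j=\sinh(\tau+jt)$.

### 3.1 Step 1: LC-only Estimation

Start from $f^{(0)}=0$.

### 3.2 Step 2: The First Projection

Set
$$f^{(1)}_k=\frac{1+\sigma/w_k}{1+\rho+\sigma}\,\rho_k\Pi_kS\ \ \text{(general)},\qquad f_k^{(1)}=\frac{\rho_k}{w_k}\Pi_kS\ \ \text{(well-specified)}.\tag{1}$$

### 3.3 Step 3: Further Projections

Each further round regresses the current residual on the variables of each sample:
$$\Phi(f)_k=f_k+\frac{\rho_k\Pi_k(S-\sum_lf_l)-f_k}{w_k},\qquad f^{(j+1)}=\frac{2s_j\cosh t\;\Phi(f^{(j)})-s_{j-1}f^{(j-1)}}{s_{j+1}}.\tag{2}$$

### 3.4 Pseudo Code and Black-Box Regression

Fix $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$. An *oracle* for $P$ is a family of maps, one for each round and each sample $k$. It sends every function $\psi(\boldsymbol X,Y)$ with $|\psi|\le1$ to a function of the variables of sample $k$ that is within $\delta_n$ of $\Pi_k\psi$ in $L^2(P)$. It represents a consistent regression method trained on separate data. All maps are assumed measurable.

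An *$m$-round estimator* submits at most $q_n$ functions in each of $m$ rounds, where $q_n$ is any finite number. Its queries and its output may depend arbitrarily on the data, on earlier answers, and on a random seed. Our estimator $\widehat\theta_m$ is the following one.

- Compute a plug-in estimate $\widehat S$ from the first $\lfloor\sqrt n\rfloor$ complete records. Call the remaining complete records $\mathcal{LC}'$.
- Run (1) and (2) for $m$ rounds with $\widehat S$ and the oracle, obtaining $\widehat f$. Each query is rescaled to be bounded by one, and its answer is clipped to $[-1,1]$ and scaled back.
- Return $\widehat\theta_m=\boldsymbol h^\top\widetilde{\boldsymbol\gamma}+\sum_k(\text{mean}_k\widehat f_k-\text{mean}_{\mathcal{LC}'}\widehat f_k)$.

## 4 Asymptotic Property

**Condition 1.** *Either $r=1$ or $\rho_U\ge\rho_L$.*

**Condition 2.** *The model has an intercept, $\theta$ is that intercept, and some other covariate is missing from every $\mathcal{LM}_k$.*

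**Remark.** *Condition 1 always holds in the design of [1]. It gives $w_U=1+\rho_U$, $w_k=1+\rho_L$ for $k\le r$, and*
$$\cosh t=(\lambda_L\lambda_U)^{-1/2}.$$
*Condition 2 is used only for the lower bound.*

**Theorem 1.** *Let $S$ be any centered square-integrable function. Use either*

*(a) the general version, with no further assumption, or*

*(b) the well-specified version, with $\Pi_US=0$ and Condition 1.*

*Then for every $m\ge0$,*
$$V(f^{(m)})\le\coth^2(\tau+mt)\,V^*\qquad\text{and}\qquad V(f^{(m)})\le\mathrm{Var}(S).$$

For $r=1$, extend the projections of [1] to the sequence $\varphi_1=\Pi_LS$, $\varphi_2=\Pi_U\varphi_1$, $\varphi_3=\Pi_L\varphi_2$, and so on. Tuning their coefficients to $P$ does not improve the guarantee.

**Theorem 2.** *Let $r=1$, $m\ge1$ and $\sinh\tau=\rho_L^{-1/2}$. There is a correctly specified logistic regression, with binary response, an intercept and two covariates, that has the following property. For estimating the intercept, every correction with $f_L\in\mathrm{span}\{\varphi_j:j\le m\text{ odd}\}$ and $f_U\in\mathrm{span}\{\varphi_j:j\le m\text{ even}\}$ satisfies*
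$$V(f)\ge\coth^2(\tau+mt)\,V^*.$$

We now allow all estimators. Let $\mathcal P_B$ be the class of laws with $|\boldsymbol X|,|Y|,|\bar{\boldsymbol\gamma}|\le B$, $\boldsymbol H\succeq I/B$ and $\mathrm{Var}(S)\ge1/B$. For the well-specified version, require also $\|\mathbb E[Y\mid\boldsymbol X]-g(\bar{\boldsymbol\gamma}^\top\boldsymbol X)\|\le\delta_n$. Let $\ell$ be a nonnegative, bounded, continuous, even loss that is nondecreasing on $[0,\infty)$. Define
$$\mathcal R_{n,m}(B)=\inf_{m\text{-round }T}\ \sup_{P\in\mathcal P_B,\ \text{oracle}}\ \mathbb E\,\ell\left(\frac{\sqrt n\,\{T-\theta(P)\}}{\sqrt{V^*(P)}}\right).$$

**Theorem 3.** *Under Conditions 1 and 2, for both versions and every $m\ge0$,*
$$\lim_{B\to\infty}\liminf_{n\to\infty}\mathcal R_{n,m}(B)=\lim_{B\to\infty}\limsup_{n\to\infty}\mathcal R_{n,m}(B)=\mathbb E\,\ell\big(\coth(\tau+mt)\,\zeta\big),$$
*where $\zeta$ is standard normal. The estimator $\widehat\theta_m$ achieves the upper bound for every $B$. The upper bound does not need Condition 2, and for the general version it does not need Condition 1.*

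The proofs are in the Appendix. For the lower bound we build a chain of variables that alternates between the response and the missing covariate. Each link is hidden among many decoys. One round of regression locates one more link, and the data alone locate none.

## 5 Efficiency of Asymptotic Variance

**The number of rounds.** The ratio is at most $1+\varepsilon$ exactly when
$$\tau+mt\ge\operatorname{arsinh}(\varepsilon^{-1/2}).$$
If $\rho_U\ge\rho_L\ge1$, then $1/\rho_L\le\sinh^2t\le3/\rho_L$. So for $\varepsilon\le1/2$, a number of rounds of order $\sqrt{\rho_L}\log(1/\varepsilon)$ is necessary and sufficient, however large the unlabeled sample is. No fixed number of rounds stays within a constant factor of the bound as $\rho_L$ grows.

**The best double projection.** Take $r=1$ and a correct model. Then $f^{(1)}=(\lambda_L\varphi_1,0)$ is the population SiP correction. The defining equations in Section 3 of [1] give the population DoP correction $(\lambda_L\varphi_1,-\lambda_L\lambda_U\varphi_2)$, which equals $\Phi(f^{(1)})$. By (2),
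$$f^{(2)}=\left(1+\frac{\sinh\tau}{\sinh(\tau+2t)}\right)\Phi(f^{(1)}).$$
Multiplying the whole DoP correction by this constant therefore makes it minimax among two-round estimators. The constant tends to $4/3$ when $\rho_U\gg\rho_L\gg1$.

**The value of unlabeled data.** In the same setting, SiP attains the efficiency bound for the data without $\mathcal{UC}$. The case $m=1$ of Theorems 1 and 2 shows that the largest factor by which unlabeled data can lower the bound is exactly
$$\coth^2(\tau+t)\ \nearrow\ \frac{(2+\rho_L)^2}{4(1+\rho_L)}\qquad(\rho_U\to\infty).$$
The limit is the constant in Kantorovich's inequality. When $\rho_L=1$, unlimited unlabeled data improve efficiency by at most $12.5\%$.

## 6 Numerical Illustration

Table 1 evaluates the formula at the largest simulated design of [1], where $n=300$, $n_L=1800$ and $n_U=2700$. The DoP multiplier there is $1.205$.

Table 1: Worst-case ratio of the variance to $V^*$

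| Rounds $m$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Well-specified | 7 | 1.902 | 1.253 | 1.083 | 1.028 | 1.010 |
| General | 16 | 2.364 | 1.350 | 1.111 | 1.038 | 1.013 |

## 7 Discussion

The hard laws in Theorem 3 have very many support points relative to $n$. The theorem is therefore compatible with efficiency under smoothness or sieve assumptions [4, 5].

The hard response can be kept in $[0,1]$ for the logistic link, but it is not binary, and this matters. Suppose $Y$ is binary, the model is correct, $r=1$, and $\mathcal{LM}$ records $\boldsymbol X_o$. Then $\varphi_3=c(\boldsymbol X_o)\varphi_1$, where
$$c(\boldsymbol X_o)=\mathrm{Var}(\mathbb E[Y\mid\boldsymbol X]\mid\boldsymbol X_o)/\mathrm{Var}(Y\mid\boldsymbol X_o).$$
Dividing the DoP correction by $1-\lambda_L\lambda_Uc(\boldsymbol X_o)$ gives a fixed point of $\Phi$, which is the efficient correction. This is the familiar finite-dimensional reduction for discrete outcomes. It explains why Theorem 2 is stated for constant coefficients.

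We have not proved that Theorem 1(a) is sharp when Condition 1 fails, and we have not treated distribution shift between the samples.

# Appendix

## A Proof of Theorem 1

Work with centered functions, and give corrections the inner product $\langle f,f'\rangle=\sum_k\rho_k^{-1}\mathbb E[f_kf'_k]$. Let $Cf=\sum_kf_k$, so that $(C^*\psi)_k=\rho_k\Pi_k\psi$. Put
$$N=C^*C,\qquad A=CC^*,\qquad G=I+N,\qquad W=\mathrm{diag}(w_k).$$
By Cauchy–Schwarz, the diagonal block of $N$ for any set of samples is at most their total ratio, with equality for a single sample. In particular, $N$ and $A$ have spectrum in $[0,\rho]$.

Write $\langle u,v\rangle_G=\langle u,Gv\rangle$, and likewise for $W$. Let $S^*=(I+A)^{-1}S$. Since $V(f)=\|S-Cf\|^2+\langle f,f\rangle$, the minimizer is $f^*=G^{-1}C^*S=C^*S^*$, and
$$V(f)=V^*+\|f-f^*\|_G^2,\qquad V^*=\|S\|^2-\|f^*\|_G^2=\langle S^*,(I+A)S^*\rangle.\tag{3}$$
The operator $K=\cosh t\,(I-W^{-1}G)$ is self-adjoint for both $\langle\cdot,\cdot\rangle_G$ and $\langle\cdot,\cdot\rangle_W$.

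**Lemma 1.** *For all $v$, $\ ab\,\langle v,(I-K^2)v\rangle_G\ge\langle v,N(\rho-N)v\rangle_G$. In particular, $K$ has spectrum in $[-1,1]$.*

*Proof.* Use $\sigma^2=ab+1+\rho$ and $N(\rho-N)=(2+\rho)G-G^2-(1+\rho)I$. Expanding gives
$$ab\,G(I-K^2)-GN(\rho-N)=G\Gamma G,$$
where
$$\Gamma=\sigma^2(2W^{-1}-W^{-1}GW^{-1})+G-(2+\rho)I.$$
If $a=b$, then $W=\sigma I$ and $\Gamma=0$.

Otherwise, split the samples into the one with ratio $a$ and the rest. The off-diagonal blocks of $\Gamma$ vanish because $\sigma^2=(1+a)(1+b)$. The first diagonal block vanishes because $G$ equals $1+a$ there. The second is $(a-b)\{I-G_b/(1+b)\}$, where $G_b\preceq(1+b)I$ is the corresponding block of $G$. Hence $\Gamma\succeq0$. ∎

Let $e_j=s_j(f^*-f^{(j)})$. We have $\Phi(f)=f+W^{-1}G(f^*-f)$ and $s_{j+1}=2s_j\cosh t-s_{j-1}$. So (2) gives $e_{j+1}=2Ke_j-e_{j-1}$, and hence
$$e_m=T_m(K)e_0+U_{m-1}(K)d,\qquad d=e_1-Ke_0.\tag{4}$$
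Here $T_m$ and $U_{m-1}$ are the Chebyshev polynomials, with $U_{-1}=0$. They satisfy
$$T_m(x)^2+(1-x^2)U_{m-1}(x)^2=1.\tag{5}$$
By (3), the first claim of the theorem is equivalent to $\|e_m\|_G^2\le V^*$.

**Case (a).** Here $s_1=s_0(1+\rho+\sigma)/\sqrt{ab}$. Thus (1) reads $s_1f^{(1)}=s_0(I+\sigma W^{-1})Gf^*/\sqrt{ab}$, which gives
$$d=\frac{(\rho-N)f^*}{\sqrt{\rho ab}}.$$
Put $E=V^*-\|e_0\|_G^2=\rho^{-1}\langle S^*,(I+A)(\rho-A)S^*\rangle\ge0$. Apply Cauchy–Schwarz for the form $(I+A)(\rho-A)$, and then Lemma 1:
$$\langle d,v\rangle_G^2=\frac{\langle(I+A)(\rho-A)S^*,Cv\rangle^2}{\rho ab}\le\frac{E\,\langle v,N(\rho-N)v\rangle_G}{ab}\le E\,\langle v,(I-K^2)v\rangle_G.$$
Use this with $U_{m-1}(K)v$ in place of $v$. Then (4), Cauchy–Schwarz and (5) give
$$\langle e_m,v\rangle_G^2\le(\|e_0\|_G^2+E)\,\|v\|_G^2=V^*\|v\|_G^2$$
for all $v$, as required.

**Case (b).** Let $u=W^{-1}C^*S=(I-K\operatorname{sech}t)f^*$. Then $f^{(1)}=u$ and $d=\cosh\tau\tanh t\,Kf^*$.

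For any $v$, put $F=\sum_{k\le r}v_k$ and $Q=\rho_L\sum_{k\le r}\|v_k\|^2/\rho_k-\|F\|^2\ge0$. Direct expansion gives
$$\langle v,(I\mp K)v\rangle_W=Q\,(\lambda_L^{-1}\mp\cosh t)+\big\|\lambda_L^{-1/2}F\pm\lambda_U^{-1/2}v_U\big\|^2.$$
The first term is nonnegative, because Condition 1 gives $Q=0$ or $\cosh t\le\lambda_L^{-1}$. Since $S\perp v_U$,
$$\langle u,v\rangle_W^2=\langle S,F\rangle^2\le\lambda_L\|S\|^2\,\langle v,(I\mp K)v\rangle_W.$$
Let $\mu$ be the spectral measure of $u$ for $K$ in the $W$ inner product. Taking $v=(1+\varepsilon\mp K)^{-1}u$ and letting $\varepsilon\downarrow0$ yields
$$\int\frac{d\mu(x)}{1\mp x}\le\lambda_L\|S\|^2=\frac{\|S\|^2}{\cosh^2\tau}.\tag{6}$$
In particular, $\mu$ has no mass at $\pm1$.

By (4), $e_m=R(K)f^*$ with $R(x)=\sinh\tau\,T_m(x)+\cosh\tau\tanh t\;xU_{m-1}(x)$. By (5),
$$R(x)^2\le\sinh^2\tau+\cosh^2\tau\tanh^2t\,\frac{x^2}{1-x^2}=\cosh^2\tau\,\frac{1-x^2\operatorname{sech}^2t}{1-x^2}-1.$$
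Since $G=W(I-K\operatorname{sech}t)$,
$$\|e_m\|_G^2=\int\frac{R(x)^2\,d\mu}{1-x\operatorname{sech}t}\le\cosh^2\tau\int\frac{1+x\operatorname{sech}t}{1-x^2}\,d\mu-\|f^*\|_G^2.$$
The last integrand is a convex combination of $1/(1-x)$ and $1/(1+x)$. By (6) and (3), the right side is at most $V^*$.

**Safety.** In both cases $\|d\|_G\le\cosh\tau\sinh t\,\|f^*\|_G$. On $[-1,1]$ we have $|T_m|\le1$ and $|U_{m-1}|\le m$. So (4) gives
$$\|e_m\|_G\le(\sinh\tau+m\cosh\tau\sinh t)\|f^*\|_G\le s_m\|f^*\|_G.$$
By (3), $V(f^{(m)})\le\|S\|^2$. ∎

## B The Extremal Chain and Proof of Theorem 2

Assume Condition 1. There are two *sides*, $L$ and $U$. The set of *arms* is $\{L\}$ in the well-specified version and $\{L,U\}$ in the general version. In both, the sum of $\rho_e$ over arms $e$ is $1/\sinh^2\tau$.

Take orthogonal vectors $\xi_0$ and $\xi_{e,1},\dots,\xi_{e,m}$ for each arm $e$, with $\|\xi_0\|^2=1$ and $\|\xi_{e,j}\|^2=v_e$. Set $\xi_{e,0}=\xi_0$ and $\xi_{e,m+1}=0$. Define the *key of level $j$* on arm $e$ by
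$$Z_{e,j}=\xi_{e,j-1}+\xi_{e,j},\qquad j=1,\dots,m+1.$$
Give it to side $e$ when $j$ is odd, and to the other side when $j$ is even. Keys on the same side involve disjoint sets of $\xi$'s.

Let $\Pi_L^{(j)}$ and $\Pi_U^{(j)}$ be the projections onto the span of each side's keys of level at most $j$. Define
$$\mathcal I_j=\min\Big\{\|\chi\|^2+\rho_L\|\Pi_L^{(j)}\chi\|^2+\rho_U\|\Pi_U^{(j)}\chi\|^2:\ \langle\chi,\xi_0\rangle=1\Big\}.\tag{7}$$
Then $1/\mathcal I_j=\langle\xi_0,(I+\rho_L\Pi_L^{(j)}+\rho_U\Pi_U^{(j)})^{-1}\xi_0\rangle$. As in (3), this is the minimum of $V$ for $S=\xi_0$ over corrections linear in the keys of level at most $j$.

**Lemma 2.** *If $v_e=\coth\tau\coth t/(1+\rho_e)$, then $\mathcal I_{m+1}/\mathcal I_m=\coth^2(\tau+mt)$.*

*Proof.* Fix an arm $e$ and write $v=v_e$. Put $p_j=(-1)^j\langle\chi,\xi_{e,j}\rangle$, so that $p_0=1$ and $p_{m+1}=0$. Let $r_j\in\{\rho_L,\rho_U\}$ be the ratio of the side holding key $j$. The form in (7) is $1$ plus a contribution from each arm, equal to
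$$\sum_{j=1}^m\frac{p_j^2}{v}+\sum_j\frac{r_j(p_{j-1}-p_j)^2}{\|Z_{e,j}\|^2}.$$
The second sum runs to $m+1$ for $\mathcal I_{m+1}$ and to $m$ for $\mathcal I_m$.

This is the energy of a resistor ladder, so its minimum is the conductance of the ladder. The ladder is a resistance $1/\rho_e$ followed by $m$ sections. Section $j$ consists of a series resistance $v/r_j$, a resistance $v$ to ground, and a series resistance $v/r_{j+1}$. The far end is grounded for $\mathcal I_{m+1}$ and open for $\mathcal I_m$.

Put $c_j=1+1/r_j$, so that $c_jc_{j+1}=\cosh^2t$. If section $j$ is loaded with resistance $vc_{j+1}y\tanh t$, its input resistance is
$$vc_j-\frac{v}{c_{j+1}(1+y\tanh t)}=vc_j\tanh t\cdot\frac{y+\tanh t}{1+y\tanh t}.$$
Start at the far end with $y=0$ (grounded) or $y=\infty$ (open). After $m$ sections, $y=\tanh mt$ or $y=\coth mt$ respectively. By the choice of $v$, the arm then has resistance $(1+y\coth\tau)/\rho_e$.

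Summing over arms, the minimum in (7) is
$$1+\frac{\coth^2\tau-1}{1+y\coth\tau}=\coth\tau\cdot\frac{\coth\tau+y}{1+y\coth\tau}.$$
Hence $\mathcal I_{m+1}=\coth\tau\coth(\tau+mt)$ and $\mathcal I_m=\coth\tau\tanh(\tau+mt)$. ∎

**Proof of Theorem 2.** Take the one-arm chain of Lemma 2, with $S=\xi_0$, $\Pi_L=\Pi_L^{(m+1)}$ and $\Pi_U=\Pi_U^{(m+1)}$. Then $\Pi_US=0$ and $V^*=1/\mathcal I_{m+1}$. By induction, $\varphi_j$ is a combination of keys of level at most $j$. Every correction in the theorem therefore has $V(f)\ge1/\mathcal I_m$. It remains to reproduce these values in a logistic regression.

Let $\sum_i\nu_i\delta_{c_i}$ be the spectral measure of $\varphi_1$ for $\Pi_L\Pi_U\Pi_L$. The keys span the whole space, so $S=(I-\Pi_U)y$ for some $y$ in the range of $\Pi_L$. Thus $\varphi_1=(I-\Pi_L\Pi_U\Pi_L)y$, every $c_i<1$, and
$$\|S\|^2=\sum_i\frac{\nu_i}{1-c_i}.$$
Some $c_i$ is positive because $m\ge1$.

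Whenever $\Pi_US=0$, all inner products $\langle S,\varphi_j\rangle$ and $\langle\varphi_i,\varphi_j\rangle$ are zero or moments of this spectral measure. Solving $\Phi(f)=f$ also gives
$$V^*=\|S\|^2-\lambda_L\sum_i\frac{\nu_i}{1-\lambda_L\lambda_Uc_i}.$$
So it suffices to match the measure and $\|S\|^2$ up to a common factor.

Draw stratum $i$ with probability $\pi_i\propto\nu_i/(1-c_i)^2$. If there is only one stratum, split it in two. The observed covariate $X_1$ takes a different value in each stratum. The missing covariate is $X_2=\varsigma\operatorname{logit}\{(1+\sqrt{c_i})/2\}$, where $\varsigma$ is an independent fair sign. Let $Y\sim\mathrm{Bernoulli}\{g(X_2)\}$, and center $X_1$ so that $\mathbb E[\dot g(X_2)X_1]=0$.

Then $\boldsymbol H$ is diagonal and nonsingular. Up to a constant factor, the influence function of the intercept is $S=2Y-1-\sqrt{c_i}\,\varsigma$. Within stratum $i$,
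$$\varphi_1=(1-c_i)(2Y-1),\qquad \Pi_L\Pi_U\varphi_1=c_i\varphi_1,\qquad \mathbb E[S^2\mid i]=1-c_i.$$
This is the required match. ∎

## C Upper Bound in Theorem 3

Take any sequence of laws in $\mathcal P_B$ and any oracles. The estimating equation is the gradient of a concave function whose third derivatives are locally bounded, uniformly over the class. Also $\boldsymbol H\succeq I/B$. The standard expansion [16] therefore gives
$$\boldsymbol h^\top\widetilde{\boldsymbol\gamma}-\theta=\text{mean}_{\mathcal{LC}}S+o_P(n^{-1/2}),$$
and $\widehat S-S=o_P(1)$ uniformly on $\{|\boldsymbol x|,|y|\le B\}$. There are finitely many rounds and each $\Pi_k$ is a contraction, so $\|\widehat f_k-f_k^{(m)}\|=o_P(1)$.

Given the pilot sample, replacing $\widehat f$ by $f^{(m)}$ changes $\widehat\theta_m$ by a centered term with variance $o_P(1/n)$. Replacing $\mathcal{LC}'$ by $\mathcal{LC}$ then costs $o_P(n^{-1/2})$. The remaining summands are bounded, and $V^*\ge\mathrm{Var}(S)/(1+\rho)$. By Lindeberg's theorem,
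$$\sqrt n(\widehat\theta_m-\theta)/\sqrt{V(f^{(m)})}\Rightarrow\zeta.$$

Theorem 1(a) finishes the general case. In the well-specified case, $\|\Pi_US\|=O(\delta_n)$. Both $V(f^{(m)})$ and $V^*$ are quadratic forms in $S$, bounded by constants that depend only on $m$ and the ratios. Theorem 1(b) applied to $S-\Pi_US$ gives the bound up to $o(1)$. ∎

## D Lower Bound in Theorem 3

It suffices to treat $\boldsymbol X=(1,X_1)$ with $X_1$ missing from all labeled incomplete samples, which we pool. Indeed, let any other covariates be independent fair signs. This changes none of $\theta$, $S$ and $V^*$. An estimator can simulate these signs, and a query involving them is answered by querying its finitely many sections and averaging over the unobserved signs.

### D.1 A Finite Model

Choose rational $v_e$ close to the values in Lemma 2, and an integer $D$ such that each $Dv_e$ is an integer. Realize $\xi_0$ and the $\xi_{e,j}$ as $D^{-1/2}$ times sums of $D$ and $Dv_e$ fair signs, all independent. By exchangeability, for any $\chi$ in their span, $\Pi_e^{(j)}\chi$ is the conditional expectation of $\chi$ given the keys on side $e$ of level at most $j$.

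Let $J$ be independent and uniform on $\{1,\dots,J_0\}$, where $J_0>2D$. For a small fixed $c>0$, put
$$X^\circ=g^{-1}\{g(0)+cJ\}-\theta^\circ,\qquad Y^\circ=g(0)+c(J+\sqrt D\,\xi_0).$$
Choose $\theta^\circ$ so that $\mathbb E[\dot g(\theta^\circ+X^\circ)X^\circ]=0$. This regression is correctly specified and $\boldsymbol H$ is diagonal. Its intercept $\theta^\circ$ has influence function $\beta\xi_0$ for a constant $\beta>0$.

Let $\chi$ attain $\mathcal I_m$ in (7). For $|s|\le1/(2\|\chi\|_\infty)$, tilt the law of the $\xi$'s by $1+s\chi$. Since $\langle\chi,\xi_0\rangle=1$, the intercept becomes $\theta^\circ+\beta s+O(s^2)$.

In the *reduced experiment*, the parameter is $s$ and the records are as follows:

- $\mathcal{LC}$ shows $J$ and all the $\xi$'s.
- $\mathcal{LM}$ shows $Y^\circ$ and the keys of side $L$ of level at most $m$.
- $\mathcal{UC}$ shows $J$ and the keys of side $U$ of level at most $m$.

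This is a fixed smooth model on finite sets, so it is locally asymptotically normal at $s=0$. The event $D<J+\sqrt D\,\xi_0\le J_0-D$ has probability $1-2D/J_0$. On it, the $\xi$'s keep their original law given $Y^\circ$. The information $\bar{\mathcal I}$ per complete record therefore tends to $\mathcal I_m$ as $J_0\to\infty$.

### D.2 Hiding the Keys

For each key, draw an array of $M$ independent decoys with that key's untilted marginal law. Let $\kappa\in\{1,\dots,M\}^{m+1}$. Under the law $P^{(j)}_{\kappa,s}$, for every level $i\le j$, entry $\kappa_i$ of each level-$i$ array is replaced by the true key from the $s$-tilted model. This law depends on $\kappa$ only through $\kappa_1,\dots,\kappa_j$. Write $P_{\kappa,s}=P^{(m+1)}_{\kappa,s}$.

Let $\omega_L$ consist of $Y^\circ$ and the arrays of side $L$. Let $\omega_U$ consist of $J$ and the arrays of side $U$. Encode the two collections of arrays injectively as numbers $u_L,u_U\in[0,1)$, and set
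$$Y=Y^\circ+u_L/n,\qquad X_1=X^\circ+u_U/n.$$
For large $n$, observing $Y$ is equivalent to observing $\omega_L$, and observing $X_1$ is equivalent to observing $\omega_U$.

For $s=O(n^{-1/2})$, the implicit function theorem gives, uniformly in $M$ and $\kappa$,
$$\theta(P_{\kappa,s})=\theta^\circ+\beta s+O(1/n),\qquad S=\beta\xi_0+O(n^{-1/2}).\tag{8}$$
Using corrections linear in all the true keys shows that
$$V^*(P_{\kappa,s})\le\beta^2/\mathcal I_{m+1}+o(1).\tag{9}$$
With one arm, $\omega_U$ is independent of $\xi_0$ at $s=0$, so the misspecification is $O(n^{-1/2})=o(\delta_n)$. In both versions, $P_{\kappa,s}\in\mathcal P_B$ for large $n$, with $B$ independent of $n$ and $M$.

Let $\nu$ be the law under which $J$, $Y^\circ$ and all array entries are independent with their untilted marginals. Every $P^{(j)}_{\kappa,s}$ has density at most $C_0$ with respect to $\nu$, where $C_0$ does not depend on $n$, $M$, $\kappa$ or $s$. The same bound holds for the conditional density of either side given the other. In each case the density is a probability divided by a product of finitely many fixed marginal probabilities.

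**Lemma 3.** *Fix $1\le j\le m$, the positions $\kappa_1,\dots,\kappa_{j-1}$, a side $e$, and a function $\psi(\omega_L,\omega_U)$ with $|\psi|\le1$. Averaged uniformly over $\kappa_j,\dots,\kappa_{m+1}$,*
$$\Big\|\mathbb E_{P_{\kappa,0}}[\psi\mid\omega_e]-\mathbb E_{P^{(j)}_{\kappa,0}}[\psi\mid\omega_e]\Big\|^2_{L^2(P_{\kappa,0})}$$
*is at most $C_0^3(m+1)/M$.*

*Proof.* Fix $\omega=\omega_e$. Let $\omega'$ denote the other side, with reference marginal $\nu'$. Let $\Delta_\kappa(\omega')$ be the difference of the two conditional densities of $\omega'$ given $\omega$. Set it to zero if $\omega$ has probability zero under $P_{\kappa,0}$. Then $|\Delta_\kappa|\le C_0$, and $\Delta_\kappa$ depends on the arrays only through their entries at the positions $\kappa_i$.

Consider the tuple formed by $J$, the $\xi$'s of index less than $j$, and the keys on side $e$ of level at most $j$. It determines $Y^\circ$ and all keys of level less than $j$. The keys on side $e$ of level greater than $j$ involve only other $\xi$'s, so they are independent of this tuple. Hence, given $\omega$, the part of $\omega'$ outside the arrays of level at least $j$ has the same law under both measures. Equivalently, $\Delta_\kappa$ integrates to zero over the arrays of level at least $j$.

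It follows that $\Delta_\kappa$ and $\Delta_{\kappa'}$ are orthogonal in $L^2(\nu')$ whenever $\kappa_i\ne\kappa_i'$ for all $i\ge j$. In each row of their Gram matrix, at most a fraction $(m+1)/M$ of the entries are nonzero, and each is at most $C_0^2$ in absolute value. Bounding the norm of this matrix by its largest absolute row sum gives
$$\operatorname{avg}_\kappa\Big(\int\psi\,\Delta_\kappa\,d\nu'\Big)^2\le\frac{C_0^2(m+1)}M.$$
Integrate over $\omega$ under $\nu$, and use the density bound once more. ∎

### D.3 Reduction of an Arbitrary Estimator

Fix $m$-round estimators $T_n$, and let $\bar n$ be the total number of records. Draw $\kappa$ uniformly.

In the *ideal run*, every query in round $j$ is answered by its conditional expectation under $P^{(j)}_{\kappa,0}$, set to zero off the support. The round-$j$ queries then depend only on the data, the seed and $\kappa_1,\dots,\kappa_{j-1}$. The output $T_n'$ depends only on the data, the seed and $\kappa_1,\dots,\kappa_m$.

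Define an oracle for $P_{\kappa,s}$ as follows. It gives the ideal answer when that is within $\delta_n$ of the truth, and the true conditional expectation otherwise.

**The ideal run is almost always the actual run.** Suppose first that the data come from $\nu$, independently of $\kappa$. By Lemma 3 and Markov's inequality, the probability that some ideal answer is more than $\delta_n/4$ from the corresponding conditional expectation under $P_{\kappa,0}$ is $O(q_n/(M\delta_n^2))$. For data from $P_{\kappa,s}$, this probability is at most $C_0^{\bar n}$ times larger.

The density of $P_{\kappa,s}$ with respect to $P_{\kappa,0}$ is $1+O(s)$. So for $s=O(n^{-1/2})$, conditional expectations of bounded queries change by $o(\delta_n)$. Outside the exceptional event, all ideal answers are valid for large $n$. Therefore
$$\Pr(T_n\ne T_n')=O\big(C_0^{\bar n}q_n/(M\delta_n^2)\big).\tag{10}$$

**The last level is invisible.** Fix $\kappa_1,\dots,\kappa_m$. Let $\Lambda_i$ be the likelihood ratio of all the data under $P_{\kappa,s}$ with $\kappa_{m+1}=i$, against $P^{(m)}_{\kappa,s}$. It is at most $C_0^{\bar n}$, and it depends on the last-level arrays only through their $i$th entries.

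Under $P^{(m)}_{\kappa,s}$, given everything except those arrays, the $\Lambda_i$ are independent with mean one. Thus
$$\mathbb E\Big|\frac1M\sum_{i=1}^M\Lambda_i-1\Big|\le\frac{C_0^{\bar n}}{\sqrt M}.\tag{11}$$

Choose $M=M_n$ so large that (10) and (11) tend to zero. Averaged over $\kappa$, the law of $T_n$ is then within $o(1)$ in total variation of the law of $T_n'$ under $P^{(m)}_{\kappa,s}$. Under the latter law, $T_n'$ is a randomized estimator in the reduced experiment, because the positions and decoys can be generated without knowing $s$.

### D.4 Conclusion

We use the local asymptotic minimax theorem [17, Theorem 3.11.5]. In a locally asymptotically normal model with information $\bar{\mathcal I}$, for any constant $\bar V>0$, any randomized estimators $T_n'$ satisfy
$$\sup_{F\subset\mathbb R\text{ finite}}\liminf_n\max_{z\in F}\ \mathbb E_{s=z/\sqrt n}\,\ell\left(\frac{\sqrt n(T_n'-\theta^\circ)-\beta z}{\sqrt{\bar V}}\right)\ge\mathbb E\,\ell\left(\frac{\beta\zeta}{\sqrt{\bar V\,\bar{\mathcal I}}}\right).$$
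Take $\bar V>\beta^2/\mathcal I_{m+1}$. The loss is bounded, uniformly continuous and nondecreasing in absolute value. A supremum over $\kappa$ dominates an average. So (8), (9) and Section D.3 transfer this bound to $T_n$. Letting $\bar V\downarrow\beta^2/\mathcal I_{m+1}$ gives
$$\liminf_n\mathcal R_{n,m}(B)\ge\mathbb E\,\ell\Big(\zeta\sqrt{\mathcal I_{m+1}/\bar{\mathcal I}}\Big)$$
for all large $B$.

Finally, let $J_0\to\infty$, and then let each $v_e$ tend to its value in Lemma 2. The quantities $\mathcal I_j$ are continuous in the $v_e$, so the square root tends to $\coth(\tau+mt)$. ∎
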